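\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,bm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\def\ve{{\bm{e}}}
\def\vu{{\bm{u}}}
\def\vv{{\bm{v}}}
\def\vw{{\bm{w}}}
\def\vy{{\bm{y}}}
\def\vz{{\bm{z}}}
\def\mX{{\bm{X}}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{A Short Proof of the Maximin Theorem\\ for Binary Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the Lagrangian of a convex loss with binary weights. A theorem of Chiprut, Globerson and Wiesel states that if the loss is sub-quadratic, and its curvature dominates its gradient at some binary vector, then there is exactly one local maximin point and no duality gap. We give a short proof of the first assertion from the definitions, using only elementary calculus. The same argument shows that this binary vector is the only optimal one, so the local maximin value is the optimal value. The second assertion is false as printed, and we give a smooth counterexample in one variable. We replace it with a necessary and sufficient condition, which always holds for quadratic losses that meet the hypotheses.
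\end{abstract}

\section{Introduction}
Many estimation problems ask for a vector of signs that minimizes a convex loss. Symbol detection \cite{verdu} and the fitting of quantized models \cite{binaryconnect} are standard sources of binary unknowns. One way to avoid an exhaustive search is to write each constraint as $w_i^2=1$, attach a multiplier to it, and look for a maximin point of the resulting Lagrangian. This Lagrangian need not be convex in the weights, so one needs a guarantee that its local solutions are the right ones.

For quadratic losses, optimality certificates have long been available. Beck and Teboulle \cite{beck} used duality to show that a binary vector is optimal when it passes a test involving the smallest eigenvalue of the Hessian. Jald\'en, Martin and Ottersten \cite{jalden} gave a related condition under which semidefinite relaxation solves the binary detection problem exactly.

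For general losses, the relevant solution concept is the local maximin point of Jin, Netrapalli and Jordan \cite{jin}, who linked it to the stable limits of gradient descent-ascent. Its relation to local saddle points was studied further by Zhang, Poupart and Yu \cite{zhang}. Chiprut, Globerson and Wiesel \cite{cgw} brought this concept to binary regression. They introduced sub-quadratic losses, and their main result \cite[Theorem II.3]{cgw} extends the eigenvalue test to this class. Their proof, the only one we know, rests on the second order theory of sequential games in \cite{jin}. Is that theory needed here? We show that it is not.

Our aim is a simpler and complete proof of this result. One of its clauses is incorrect, so our results have two parts:
\begin{itemize}
\item With no added hypothesis, we prove that the local maximin point exists, is unique, and attains the optimal value.
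\item We disprove the claim that the global duality gap always vanishes, and determine exactly when it does.
\end{itemize}
The main proof uses one fact twice: the multiplier term of the Lagrangian is zero at every binary vector. This first reduces the maximin problem to an ordinary local minimization. Since the term is quadratic, it then lets us exchange the Taylor polynomial of the loss for that of the Lagrangian.

Section \ref{sec:main} sets up the problem and states the theorems. Section \ref{sec:mse} specializes them to least squares, and Section \ref{sec:robust} turns to robust losses, where the counterexample arises. Section \ref{sec:disc} compares the two proofs.

Throughout, $\diag(\vz)$ is the diagonal matrix with entries $z_i$, $\lambda_{\min}$ is the least eigenvalue of a symmetric matrix, and $\|\cdot\|$ is the Euclidean norm. A vector is binary if it lies in $\{\pm1\}^n$.

\section{Convex optimization with binary constraints}\label{sec:main}
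As in \cite{cgw}, let $f:\reals^n\to\reals$ be convex and twice differentiable. The problem to be solved is
\begin{equation}\label{primal}
p^*=\min_{\vw\in\{\pm1\}^n} f(\vw).
\end{equation}
Its Lagrangian and dual value are
\begin{align}
\cL(\vw,\vz)&=f(\vw)+\sum_i z_i\,(w_i^2-1),\label{lagr}\\
d^*&=\sup_{\vz\in\reals^n}\,\inf_{\vw\in\reals^n}\cL(\vw,\vz).\label{dual}
\end{align}
Since $\cL(\vw,\vz)=f(\vw)$ for binary $\vw$, we have $d^*\le p^*$. The main theorem involves two definitions.

\begin{definition}[Local maximin \cite{jin}]
A pair $(\vw,\vz)$ is a local maximin point if there is a function $h\ge0$, with $h(\delta)\to0$ as $\delta\to0$, such that for all small enough $\delta>0$,
\begin{equation}\label{maximin}
\min_{\|\vu-\vw\|\le h(\delta)}\cL(\vu,\vz')\le\cL(\vw,\vz)\le\cL(\vw',\vz)
\end{equation}
whenever $\|\vw'-\vw\|\le\delta$ and $\|\vz'-\vz\|\le\delta$.
\end{definition}

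\begin{definition}[Sub-quadratic function \cite{cgw}]
Write
\begin{multline*}
q_{\vw}(\vv)=(\vv-\vw)^T\nabla f(\vw)\\
+\tfrac12(\vv-\vw)^T\nabla^2f(\vw)(\vv-\vw).
\end{multline*}
Then $f$ is sub-quadratic if, for all $\vv,\vw\in\reals^n$,
\begin{equation}\label{subq}
f(\vv)<f(\vw)\quad\Longrightarrow\quad q_{\vw}(\vv)<0.
\end{equation}
\end{definition}

Thus every true decrease of $f$ is also a decrease of its second order Taylor polynomial. We now state the results, leaving their proofs to the Appendix.

\begin{theorem}\label{thm:main}
Let $f$ be sub-quadratic, and suppose that a binary vector $\vw^*$ satisfies
\begin{equation}\label{cond}
\|\nabla f(\vw^*)\|_\infty<\lambda_{\min}\left(\nabla^2f(\vw^*)\right).
\end{equation}
Set $\vz^*=-\frac12\diag(\vw^*)\nabla f(\vw^*)$. Then $(\vw^*,\vz^*)$ is the unique local maximin point. Moreover, $\vw^*$ is the unique solution of (\ref{primal}), and so $\cL(\vw^*,\vz^*)=p^*$.
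\end{theorem}

\begin{theorem}[Duality gap]\label{thm:gap}
Under the same hypotheses:
\begin{enumerate}
\item[(a)] $p^*=\max_{\vz}\min_{\vw\in B}\cL(\vw,\vz)$ for every small enough closed ball $B$ centered at $\vw^*$.
\item[(b)] $p^*=d^*$ if and only if $\vw^*$ is a global minimizer of $\cL(\cdot,\vz^*)$.
\end{enumerate}
\end{theorem}

These statements correct \cite[Theorem II.3]{cgw} in two places. The first is only a matter of convention. The multiplier is printed there with the opposite sign, which corresponds to subtracting the sum in (\ref{lagr}), as the appendix of that paper does. The second is substantial. The equality $p^*=d^*$ is asserted there without the condition in (b), and Proposition \ref{prop:counter} shows that it can fail. The consequence for gradient descent-ascent \cite[Corollary II.4]{cgw} uses only the existence and uniqueness of the local maximin point, so it is unaffected.

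\section{Binary Linear Regression}\label{sec:mse}
For least squares the condition in Theorem \ref{thm:gap}(b) is automatic. We therefore recover all of \cite[Theorem III.1]{cgw}, with the multiplier signed according to (\ref{lagr}).

\begin{corollary}[Binary Linear Regression]
Let $f(\vw)=\|\mX\vw-\vy\|^2$, where $\vy=\mX\vw^*+\ve$ and $\vw^*$ is binary. If
\[
\|\mX^T\ve\|_\infty<\lambda_{\min}(\mX^T\mX),
\]
then $p^*=d^*$, and the only local maximin point is $(\vw^*,\diag(\vw^*)\mX^T\ve)$.
\end{corollary}
\begin{proof}
Here $q_{\vw}(\vv)=f(\vv)-f(\vw)$, which gives (\ref{subq}). Also $\nabla f(\vw^*)=-2\mX^T\ve$ and $\nabla^2f=2\mX^T\mX$, which gives (\ref{cond}). So Theorem \ref{thm:main} applies. The function $\cL(\cdot,\vz^*)$ is quadratic, so its local minimizer $\vw^*$ is global, and Theorem \ref{thm:gap}(b) gives $p^*=d^*$.
\end{proof}

The zero gap in this case is the classical quadratic certificate, see \cite{beck,jalden}.

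\section{Binary Robust Linear Regression}\label{sec:robust}
Robust losses typically grow only linearly. A single negative multiplier then makes the Lagrangian unbounded below, whatever the curvature at $\vw^*$.

\begin{corollary}
Under the hypotheses of Theorem \ref{thm:main}, suppose that $f$ is Lipschitz. Then $p^*=d^*$ if and only if $z_i^*\ge0$ for all $i$.
\end{corollary}
\begin{proof}
If all $z_i^*\ge0$, then $\cL(\cdot,\vz^*)$ is convex, so its local minimizer $\vw^*$ is global. If some $z_i^*<0$, then $\cL(\cdot,\vz^*)$ tends to $-\infty$ along the $i$th axis. Apply Theorem \ref{thm:gap}(b).
\end{proof}

The second case occurs already for a single observation and a smooth version of Huber's loss.

\begin{proposition}[A positive duality gap]\label{prop:counter}
Let $n=1$, $w^*=1$ and
\[
f(w)=\sqrt{1+\left(w-\tfrac12\right)^2}.
\]
Then $f$ is smooth, convex and sub-quadratic, and (\ref{cond}) holds. However, $d^*=1<\sqrt5/2=p^*$.
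\end{proposition}

We do not rederive the application to Huber regression in \cite[Theorem IV.1]{cgw}, because a sum of Huber losses need not be sub-quadratic, and uniqueness can then fail. Let $\ell(r)=r^2/2$ for $|r|\le1$ and $\ell(r)=|r|-1/2$ otherwise. Take $w^*=1$, $\mX=(2,3)^T$ and $\ve=(0,-8)^T$, so that
\[
f(w)=\ell(2w-2)+\ell(3w+5).
\]
The hypotheses of that theorem hold, since $|f'(1)|=3<4=f''(1)$, $e_1=0$ and $|e_2|\ge1+2\cdot3$. Yet $f(-1)=5<7.5=f(1)$. Furthermore, $f'(-1)=1$, so $-1$ minimizes the convex function $\cL(\cdot,\frac12)$. As $\cL(-1,\cdot)$ is constant, $(-1,\frac12)$ is a local maximin point. In particular, the optimality of $\vw^*$ does not follow from (\ref{cond}) and convexity alone.

\section{Discussion}\label{sec:disc}
The proof in \cite{cgw} consists of four propositions. Two are optimality conditions for sequential games, quoted from \cite{jin}, where the sufficient one is a Schur complement test involving the mixed Hessian. The other two specialize these to (\ref{lagr}). That argument takes the optimality of $\vw^*$ as an assumption. It shows that every local maximin point is optimal, but does not exclude a second optimal vector, and it does not address $d^*$.

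The proof below needs no result about games, no mixed Hessian and no derivative in $\vz$. Its only tools are convexity and the textbook derivative tests for an unconstrained minimum. It also supplies the two missing steps, namely the optimality of $\vw^*$ and the absence of ties.

Several ingredients are due to others. Playing the inequality $q_{\vw}(\vv)\ge0$ against (\ref{subq}) is the idea of \cite{cgw}. There the inequality comes from a calculation with the multipliers, whereas here it is read off from a Taylor polynomial. Our opening reduction is a direct verification, for (\ref{lagr}), of two general facts in \cite{jin}: local saddle points are local maximin points, and local maximin points are stationary. Theorem \ref{thm:gap}(b) is the usual saddle point criterion for strong duality \cite{boyd}, together with a check that the dual value is attained.

It would be useful to find conditions on the data under which Huber regression has a unique local maximin point. The last example shows that they must control more than the gradient and Hessian at $\vw^*$.

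\appendix
\section*{Proof for Theorem \ref{thm:main}}
\emph{Reduction.} We claim that $(\vw,\vz)$ is a local maximin point if and only if $\vw$ is binary and locally minimizes $\cL(\cdot,\vz)$.

The right inequality in (\ref{maximin}) is exactly local minimality, so assume that it holds. If $\vw$ is binary, then $\cL(\vw,\cdot)$ is constant, and the choice $\vu=\vw$ gives the left inequality. If some $w_i^2\ne1$, form $\vz'$ by adding $\delta\sign(w_i^2-1)$ to $z_i$. For all $\vu$ in a neighborhood of $\vw$ that does not depend on $\delta$,
\[
\cL(\vu,\vz')=\cL(\vu,\vz)+\delta\,|u_i^2-1|>\cL(\vw,\vz),
\]
so the left inequality fails for small $\delta$.

\emph{Existence.} The gradient of $\cL(\cdot,\vz)$ at $\vw^*$ is $\nabla f(\vw^*)+2\diag(\vw^*)\vz$, which vanishes exactly when $\vz=\vz^*$. The Hessian
\begin{equation}\label{hess}
\nabla_{\vw}^2\cL(\vw^*,\vz^*)=\nabla^2f(\vw^*)+2\diag(\vz^*)
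\end{equation}
is positive definite by (\ref{cond}), because $\|2\vz^*\|_\infty=\|\nabla f(\vw^*)\|_\infty$. By the reduction, $(\vw^*,\vz^*)$ is a local maximin point, and no other multiplier pairs with $\vw^*$.

\emph{Uniqueness.} Let $(\vw,\vz)$ be any local maximin point. The difference $\cL(\cdot,\vz)-f$ is quadratic, so it is its own second order Taylor polynomial, and it vanishes at binary vectors. Hence the second order Taylor polynomials of $f$ and $\cL(\cdot,\vz)$ around $\vw$ agree at every binary $\vv$. Since $\vw$ is binary and locally minimizes $\cL(\cdot,\vz)$, this reads
\begin{equation}\label{key}
q_{\vw}(\vv)=\tfrac12(\vv-\vw)^T\nabla_{\vw}^2\cL(\vw,\vz)(\vv-\vw)\ge0.
\end{equation}
By (\ref{subq}), $\vw$ solves (\ref{primal}). In particular $\vw^*$ does, and it remains only to exclude a second solution $\vv\ne\vw^*$.

By convexity, on the open segment from $\vw^*$ to such a $\vv$, either $f=p^*$ throughout or $f<p^*$ throughout. In the first case $q_{\vw^*}(\vv)=0$. In the second, $q_{\vw^*}<0$ on the segment by (\ref{subq}), so $q_{\vw^*}(\vv)\le0$ by continuity. But (\ref{hess}) is positive definite, so (\ref{key}) gives $q_{\vw^*}(\vv)>0$, a contradiction. \qed

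\section*{Proof for Theorem \ref{thm:gap}}
We have $\cL(\vw^*,\vz)=p^*$ for all $\vz$. So if $\vw^*$ minimizes $\cL(\cdot,\vz^*)$ over a set $B$, then $\inf_{\vw\in B}\cL(\vw,\vz)\le p^*$, with equality at $\vz^*$. A small ball $B$ gives (a), and $B=\reals^n$ gives sufficiency in (b).

Conversely, let $d^*=p^*$, and choose $\vz^k$ with $\cL(\cdot,\vz^k)\ge p^*-1/k$. Evaluate this at $\vw^*$ with its $i$th entry replaced by $0$, and then by $2$. The multiplier terms are $-z_i^k$ and $3z_i^k$, so $z_i^k$ is bounded above and below. Any limit point $\vz$ of the sequence satisfies $\cL(\cdot,\vz)\ge p^*=\cL(\vw^*,\vz)$. Thus $\vw^*$ is a global minimizer of $\cL(\cdot,\vz)$, and the vanishing of the gradient forces $\vz=\vz^*$. \qed

\section*{Proof for Proposition \ref{prop:counter}}
With $s=w-\frac12$, we have
\[
f''(w)=(1+s^2)^{-3/2}>0,\qquad f'(w)=(s+s^3)f''(w).
\]
So $f$ is convex, and $f'(1)=\frac58f''(1)$ gives (\ref{cond}). If $f(w+t)<f(w)$, then $(s+t)^2<s^2$. This means $st+t^2/2<0$, and in particular $st<0$. Therefore
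\[
q_w(w+t)=f''(w)\left(st+\tfrac12t^2+s^2\cdot st\right)<0,
\]
and $f$ is sub-quadratic.

The primal value is $p^*=f(1)=\sqrt5/2$. For $z<0$, the function $\cL(\cdot,z)$ is unbounded below. For $z\ge0$,
\[
\inf_w\cL(w,z)\le\cL\left(\tfrac12,z\right)=1-\tfrac34z\le1,
\]
with equality throughout at $z=0$. Hence $d^*=1$. \qed

\end{document}
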